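# A Sharp Boundary for Bayesian Multiplicity Adjustment under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2026) showed that the relative belief rule with a light-tailed prior is asymptotically Bayes optimal under sparsity (ABOS) once the prior is tuned to the sparsity. We determine how much of this tuning a prior can do by itself. With $s$ signals among $n$ normal means, the Benjamini–Hochberg procedure finds signals of size $\sqrt{2\log(n/s)}$. We prove that for log-concave priors with arbitrary dependence, and for all stable rules based on marginal posteriors, the sharp boundary is instead
$$\min\{2\sqrt{\log(n/s)},\ \sqrt{2\log n}\}.$$
In particular, no such procedure improves on the Bonferroni boundary when $s\le\sqrt n$. One sorted-$\ell_1$ prior attains the boundary at all polynomial sparsity levels. The result extends to all priors with $\rho$-strongly log-concave posteriors, with $2$ replaced by $\sqrt{2(1+\rho)}$. For relative belief, we show that a tuning-free log-concave prior can be ABOS at every polynomial sparsity level, but only if almost all relative belief ratios tend to one, including those of the signals. Finally, a hyperprior on the scale of a normal prior can give ABOS simultaneously for all signal proportions $n^{-\beta}$ with $\beta\le1/2$, and for at most one $\beta>1/2$.

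## 1. Introduction

### 1.1. Background

A central attraction of Bayesian multiple testing is automatic multiplicity adjustment (Scott & Berger, 2010). A joint prior lets the other observations influence the inference about each mean, so that the bar for a discovery is high when signals are rare and lower when they are common. The priors known to support optimal adjustment are spike-and-slab priors and heavy-tailed global-local priors.

Liang et al. (2026) proposed a much simpler route. They measure evidence by the relative belief ratio (Evans, 2015) and show that a normal or uniform prior suffices for ABOS in the sense of Bogdan et al. (2011). The prior scale in their theorems is of order $p^{-1}\sqrt{\log(1/p)}$, where $p$ is the proportion of signals. It is supplied by an oracle or by a plug-in estimator. They ask which general classes of priors fit this approach, and they raise the possibility of a hyperprior on the scale.

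Behind both questions lies a more basic one: can a light-tailed prior learn the multiplicity through Bayes' rule? A product prior cannot, but dependent log-concave priors are a much richer class. It contains the sorted-$\ell_1$ (SLOPE) prior, whose posterior mode closely follows the Benjamini–Hochberg (BH) procedure (Bogdan et al., 2013). One might therefore expect a positive answer.

This paper has three contributions.

1. We prove a finite sample deletion principle (Theorem 5.1). Under any log-concave prior, the marginal posterior of a typical mean hardly changes when all other signals are deleted, as long as its own observation is below about $2\sqrt{\log(1/p)}$.

2. We find the sharp multiple testing boundary for log-concave priors, and more generally for strongly log-concave posteriors (Theorem 5.4). It is strictly above the BH boundary whenever the number of signals is a power of $n$.

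3. We describe when relative belief is ABOS without tuning. For log-concave priors this is possible, but only with vanishing evidence (Theorems 6.1 and 6.2). For the hierarchical normal prior we identify exactly the attainable sets of sparsity levels (Theorem 6.4).

### 1.2. Problem Setting

We observe $X=\theta+Z$, where $Z\sim N(0,I_n)$, and test
$$H_{0i}:\theta_i=0\quad\text{versus}\quad H_{1i}:\theta_i\ne0,\qquad i=1,\dots,n.$$
We write $\theta$ for the true mean vector and $\mu$ for the parameter under the prior $\Pi$. The posterior at data $x$ is $\Pi_x$, and its $i$-th marginal is $\Pi_x^i$. Priors may depend on $n$ but not on the data.

## 2. Two Benchmarks and the Asymptotic Framework

In the two-groups model, the $\theta_i$ are i.i.d. from $(1-p)\delta_0+pN(0,\sigma^2)$. The Bayes risk $R$ of a rule is its expected number of errors, and $R_{Opt}$ is the smallest possible value. The framework of Bogdan et al. (2011) can be written as follows.

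**Assumption 2.1.** As $n\to\infty$, $p_n\to0$ and $2\log(1/p_n)/\sigma_n^2\to C\in(0,\infty)$.

Under this assumption, $R_{Opt}=np_n(2\Phi(\sqrt C)-1)(1+o(1))$.

**Definition 2.2.** A rule is ABOS along $(p_n,\sigma_n)$ if $R/R_{Opt}\to1$. The sequence has *exponent* $\beta\in(0,1)$ if it satisfies Assumption 2.1 and $p_n\propto n^{-\beta}$.

The second benchmark concerns fixed $\theta$. Let $\mathrm{FDR}(\theta)$ be the expected proportion of false rejections among all rejections, with $0/0=0$. Let $\mathrm{FNR}(\theta)$ be the expected proportion of signals that are missed. Note that $\mathrm{FDR}(0)$ is the probability of any rejection under the global null. Let $\Theta(s,a)$ be the set of vectors with exactly $s$ nonzero entries, each of absolute value at least $a$.

## 3. Review of Existing Results on Adaptation

When $s\to\infty$ and $s/n\to0$, the minimax value of FDR + FNR over $\Theta(s,a)$ passes from one to zero at $a=\sqrt{2\log(n/s)}$ (Abraham et al., 2024; see also Arias-Castro & Chen, 2017). Under polynomial sparsity, BH at a slowly vanishing level attains this boundary without knowing $s$, and it also has $\mathrm{FDR}(0)\to0$.

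The boundary is also attained by empirical Bayes spike-and-slab rules (Abraham et al., 2024) and by horseshoe credible intervals (Banerjee et al., 2026). Related results for global-local priors are in Paul et al. (2025), and adaptive ABOS results for them are in Ghosh & Chakrabarti (2017).

The closest negative results concern estimation under particular priors. Castillo et al. (2015) showed that the Bayesian lasso posterior contracts too slowly although its mode does not. Bhattacharya et al. (2016) treated other light-tailed scale mixtures. Such results do not settle the testing question, because Liang et al. (2026) show that a prior which hardly shrinks at all can test optimally. To our knowledge, no testing lower bound over all log-concave priors was previously available.

## 4. Preliminaries on Log-Concavity and Relative Belief

**Definition 4.1.** For $\rho>0$, let $\mathcal P_\rho$ be the class of priors on $\mathbb R^n$, possibly improper, with a density $\pi$ such that $\pi(\mu)\exp\{(\rho-1)\|\mu\|^2/2\}$ is log-concave.

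Equivalently, $\Pi_x$ has density proportional to $\exp\{x^\top\mu-V(\mu)\}$, where $V(\mu)-\rho\|\mu\|^2/2$ is convex. Such posteriors are always proper.

The class $\mathcal P_1$ consists of all log-concave priors. It includes normal, uniform, Laplace, elastic net, fused lasso and SLOPE priors, with any data-free tuning. Some heavy-tailed priors are covered too: independent standard Cauchy coordinates give a prior in $\mathcal P_{3/4}$.

We use three standard facts. Here $W_1$ and $W_2$ are the Wasserstein distances.

- **(F1)** For $\Pi\in\mathcal P_\rho$, each $\Pi_x^i$ is log-concave and $\mathrm{Cov}(\Pi_x)\preceq\rho^{-1}I$ (Prékopa, 1973; Brascamp & Lieb, 1976).
- **(F2)** For $\Pi\in\mathcal P_\rho$ and every probability measure $Q$, $W_2^2(Q,\Pi_x)\le(2/\rho)\mathrm{KL}(Q\|\Pi_x)$ (Bobkov & Ledoux, 2000).
- **(F3)** There is a universal $K_0$ such that every log-concave density $f$ on $\mathbb R$ with mean $0$ and variance $1$ satisfies $f\le1$, $f(0)\ge1/8$, $\int|u|^3f\le K_0$, and $|\log f(u)-\log f(0)|\le K_0|u|$ for $|u|\le1/9$ (Lovász & Vempala, 2007, Section 5).

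For a proper prior with marginal densities satisfying $0<\pi_i(0)<\infty$, the relative belief ratio of $H_{0i}$ is
$$\mathrm{RB}_i=\pi_i(0\mid X)/\pi_i(0).$$
The relative belief rule rejects when $\mathrm{RB}_i<1$. We always take upper semicontinuous versions of log-concave densities. If $f$ is the posterior density of $\mu_i$ when $x_i$ is replaced by zero, then
$$-\log\mathrm{RB}_i=\log\int e^{x_iu}f(u)\,du-\log f(0)+\log\pi_i(0).\tag{1}$$
This is convex in $x_i$. Its first two derivatives are the posterior mean and variance of $\mu_i$.

## 5. Multiplicity Adjustment in the Normal Means Problem

Proofs for this section are in Appendix B. We first compare the marginal posterior of a signal of size $t$ in two situations: accompanied by a background $\theta$ of other signals, and alone.

**Theorem 5.1 (Deletion principle).** *Fix $\rho>0$ and $\epsilon\in(0,1)$. There is $\ell_0=\ell_0(\rho,\epsilon)$ such that for all $n$, all $\ell\ge\ell_0$, all $\Pi\in\mathcal P_\rho$ and all $\theta$ with $\|\theta\|^2\le ne^{-\ell}$,*
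$$\frac1n\sum_{i=1}^n\mathbb E\Big[1\wedge\sup_{t^2\le2(1+\rho)(1-\epsilon)\ell}W_1\big(\Pi^i_{Z+\theta+te_i},\,\Pi^i_{Z+te_i}\big)\Big]\le e^{-\epsilon^2\ell/200}.$$

*Remark* 5.2. The prior need not be symmetric, exchangeable or smooth. The theorem also holds for well-conditioned correlated noise (Remark B.2).

For $s$ signals of logarithmic size, $\ell$ is about $\log(n/s)$. The range of $t$ then extends beyond the BH threshold by the factor $\sqrt{1+\rho}$. Thus the marginal posterior is insensitive to the other signals exactly where an optimal rule has to use them.

**Definition 5.3.** Let $K\ge1$. A rule is *$K$-regular* for $\Pi$ if, given $X$, it rejects $H_{0i}$ with probability $\Psi_i(X_i,\Pi^i_X)$, where $\Psi_i$ is measurable and $K$-Lipschitz in its second argument with respect to $W_1$. The randomizations for different $i$ may be dependent.

Thresholding any $W_1$-Lipschitz posterior summary is regular once the cutoff is jittered on the scale $1/K$. An example is the half-thresholding rule $|\mathbb E(\mu_i\mid X)|>|X_i|/2+U_i/K$, with $U_i$ uniform on $[0,1]$. We allow any $K=n^{o(1)}$, so the jitter may be smaller than every power of $1/\log n$.

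Define
$$b_\rho(s)=\min\Big\{\sqrt{2(1+\rho)\log(n/s)},\ \sqrt{2\log n}\Big\}.$$
To attain this boundary, put $L=\log n$ and use the prior
$$\pi(\mu)\propto\exp\Big\{-\frac{\rho-1}2\|\mu\|^2-\sum_{k=1}^n\lambda_k|\mu|_{(k)}\Big\},\qquad\lambda_k=\frac{\log(n/k)}L,\tag{2}$$
where $|\mu|_{(1)}\ge\dots\ge|\mu|_{(n)}$. The sorted sum is a norm (Bogdan et al., 2013), so this prior is in $\mathcal P_\rho$. For $\rho=1$ it is a proper Bayesian SLOPE prior (Sepehri, 2016). Set
$$D_i=|X_i-\rho\,\mathbb E(\mu_i\mid X)|,\qquad T_i=\frac{X_i^2}{2(1+\rho)L}-D_i.\tag{3}$$
Our rule rejects $H_{0i}$ if $X_i^2>2L$, and otherwise rejects with probability $1\wedge(L^{1/4}T_i-1)_+$. It selects observations that are shrunk less than they would be under the global null. It is regular with $K=1\vee\rho L^{1/4}$.

**Theorem 5.4 (Sharp boundary).** *Fix $\rho>0$ and $\epsilon\in(0,1)$.*

*(i) Let $1\le s_n\le n^{1-\epsilon}$ and $K_n=n^{o(1)}$. For every sequence of priors in $\mathcal P_\rho$ and every sequence of $K_n$-regular rules,*
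$$\liminf_{n\to\infty}\Big\{\mathrm{FDR}(0)+\sup_{\theta\in\Theta(s_n,(1-\epsilon)b_\rho(s_n))}\mathrm{FNR}(\theta)\Big\}\ge1.$$

*(ii) The rule defined by (2) and (3), which depends on neither $s$ nor $\epsilon$, satisfies*
$$\mathrm{FDR}(0)+\max_{1\le s\le n^{1-\epsilon}}\ \sup_{\theta\in\Theta(s,(1+\epsilon)b_\rho(s))}\{\mathrm{FDR}(\theta)+\mathrm{FNR}(\theta)\}\to0.$$

*Remark* 5.5. In part (i), the prior and the rule may depend on $s_n$. If the rule controls the FDR at level $\alpha$, even just under the global null, its worst-case power below the boundary is at most $\alpha+o(1)$. The boundary equals the Bonferroni threshold for all $s\le n^{\rho/(1+\rho)}$.

*Remark* 5.6. The SLOPE mode with BH weights controls the FDR, and its number of rejections lies between those of step-down and step-up BH (Bogdan et al., 2013). By part (i), no regular rule based on the marginal posteriors of that prior can match BH.

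## 6. ABOS via Relative Belief under Unknown Sparsity

Proofs for this section are in Appendix C. Credible intervals and relative belief need a separate argument, since they can react to very small changes in a very narrow posterior.

Let $(p_n,\sigma_n)$ and $(\tilde p_n,\tilde\sigma_n)$ satisfy Assumption 2.1, with $\tilde p_n\le p_n^{1+\gamma}$ for some $\gamma>0$. We say that a rule *adapts* if it is ABOS along the first sequence and has $R=O(R_{Opt})$ along the second. This is weaker than being ABOS at two different exponents. Let $I$ be a uniformly chosen index, independent of everything else.

**Theorem 6.1.** *Fix $\rho>0$ and any sequence of priors in $\mathcal P_\rho$.*

*(i) No $K_n$-regular rule with $K_n=p_n^{-o(1)}$ adapts.*

*(ii) For fixed $\alpha\in(0,1)$, the rule that rejects when zero is outside the equal-tailed $1-\alpha$ credible interval does not adapt.*

*(iii) If the relative belief rule adapts, there is $\delta>0$ such that, along the first sequence,*
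$$|\log\mathrm{RB}_I|\le p_n^\delta\qquad\text{and}\qquad\mathbb E(\mu_I^2\mid X,I)\le p_n^\delta$$
*with probability tending to one, both given $\theta_I=0$ and given $\theta_I\ne0$.*

The exception left open by part (iii) does occur.

**Theorem 6.2.** *There is a sequence of proper log-concave priors, depending only on $n$, whose relative belief rule is ABOS along every sequence with an exponent in $(0,1)$.*

*Remark* 6.3. Theorem 6.2 removes both the oracle tuning and the plug-in step of Liang et al. (2026). Theorem 6.1 gives the unavoidable cost. Almost all relative belief ratios are $1+O(p_n^\delta)$, and the posterior of a typical true signal collapses onto zero. So ABOS alone does not certify that the reported evidence is meaningful.

A hyperprior can leave the class $\mathcal P_\rho$. Consider
$$\mu\mid\tau\sim N(0,\tau^2I_n),\qquad\tau\sim\Xi_n,\qquad\int\tau^{-1}\,d\Xi_n<\infty.\tag{4}$$

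**Theorem 6.4.** *Let $B\subset(0,1)$. There exist proper hyperpriors $\Xi_n$ for which the relative belief rule under (4) is ABOS along every sequence with exponent in $B$ if and only if $B$ contains at most one point of $(1/2,1)$. In that case, $\Xi_n$ can be chosen so that the same holds for the rule $\mathrm{RB}_i<\kappa$, for every fixed $\kappa\in(0,\infty)$.*

The last assertion shows that the evidence in Theorem 6.4 does not vanish.

## 7. Conclusion and Discussion

Log-concave priors can test optimally when they are told the sparsity. When they must learn it, and decisions are regular functions of marginal posteriors, the detectable signal size grows by the factor $\sqrt2$ until it reaches the Bonferroni threshold. The constant has a simple interpretation. Under (2), a posterior draw of $\rho\mu_j$ at a null coordinate carries sampling noise of variance $1$ and posterior noise of variance about $\rho$. About $ne^{-t^2/(2(1+\rho))}$ such draws exceed $t$, and they hide the $s$ signals until this number falls below $s$.

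The results have three limitations. First, the boundary is sharp to first order only. Second, the lower bound concerns adjustment performed by the prior. It does not cover rules that pool the $n$ marginal summaries afterwards, since pooling can supply its own adjustment. Third, the priors in Theorems 6.2 and 6.4 establish what is possible and are not proposed for practice. Finding the boundary for general hierarchical light-tailed priors remains open.

## A. Notations

Throughout, $L=\log n$, $\varphi$ is the standard normal density, $\bar\Phi=1-\Phi$, and $e_i$ is the $i$-th coordinate vector. The vector $X_{-i}$ omits the $i$-th entry. The *tilt* of $P$ by a random variable $Y$ is the probability measure proportional to $e^YP$. We drop the index $n$ where convenient, and inequalities in asymptotic arguments are meant for large $n$.

For probability measures on $\mathbb R$, put
$$d(\nu,\nu')=\sup\Big\{\Big|\int f\,d\nu-\int f\,d\nu'\Big|:\ f:\mathbb R\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$
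By Kantorovich–Rubinstein duality, $d(\nu,\nu')$ is the minimum of $\mathbb E(1\wedge|U-U'|)$ over couplings.

## B. Proofs for Multiplicity Adjustment in the Normal Means Problem

### B.1. Proof of Theorem 5.1

We couple the two posteriors at $t=0$ and then reach $t$ by two changes of measure, one on the data and one on the posterior draws. Each has a cost that is quadratic in its step. Splitting $t$ between them gives the factor $1+\rho$.

**Lemma B.1.** *Suppose that $\Lambda(u)=\log\mathbb E_Pe^{uY}$ is finite and $\Lambda''\le v$ on $\mathbb R$. Let $Q$ be the tilt of $P$ by $hY$. For every random variable $F\ge0$ and $\alpha\in(0,1)$,*
$$\mathbb E_QF^\alpha\le(\mathbb E_PF)^\alpha\exp\Big\{\frac{\alpha vh^2}{2(1-\alpha)}\Big\}.$$

*Proof.* Let $r=1/(1-\alpha)$. The function $\Lambda(u)-vu^2/2$ is concave and vanishes at zero, so $\Lambda(rh)-r\Lambda(h)\le r(r-1)vh^2/2$. Hence $\|dQ/dP\|_{L^r(P)}\le e^{(r-1)vh^2/2}$. Apply Hölder's inequality. ∎

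*Step 1: a coupling.* The Hessian of $\psi(x)=\log\int e^{x^\top\mu-V(\mu)}d\mu$ is the posterior covariance. By (F1),
$$\mathrm{KL}(\Pi_{z+\theta}\|\Pi_z)=\theta^\top\nabla\psi(z+\theta)-\psi(z+\theta)+\psi(z)\le\frac{\|\theta\|^2}{2\rho}.$$
So (F2) gives the standard stability estimate: there is a coupling $\Gamma_z$ of $U\sim\Pi_z$ and $U'\sim\Pi_{z+\theta}$ with $\mathbb E\|U-U'\|^2\le\|\theta\|^2/\rho^2$. It can be chosen measurably in $z$ (Villani, 2009, Corollary 5.22).

For $\eta>0$, let $B_i=\{|U_i-U_i'|>\eta\}$ and $q_i(z)=\Gamma_z(B_i)$. Then, for every $z$,
$$\frac1n\sum_iq_i(z)\le\frac{e^{-\ell}}{\rho^2\eta^2}.\tag{5}$$

*Step 2: tilting the posterior draws.* Let $Q$ and $Q'$ be the tilts of $\Gamma_z$ by $hU_i$ and $hU_i'$. Then $U_i\sim\Pi^i_{z+he_i}$ under $Q$, and $U_i'\sim\Pi^i_{z+\theta+he_i}$ under $Q'$.

Suppose that $\mathbb Ee^{hU_i'}\le\mathbb Ee^{hU_i}$ under $\Gamma_z$; the other case is symmetric. Then $dQ'/dQ\ge e^{-|h|\eta}$ on $B_i^c$. For 1-Lipschitz $f:\mathbb R\to[0,1]$,
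$$\mathbb E_{Q'}f(U_i')\ge e^{-|h|\eta}\,\mathbb E_Q[f(U_i')\mathbf 1_{B_i^c}]\ge\mathbb E_Qf(U_i)-(1+|h|)\eta-Q(B_i).$$
The same holds for $1-f$. By (F1), Lemma B.1 applies with $v=1/\rho$ and $F=\mathbf 1_{B_i}$. Therefore
$$d\big(\Pi^i_{z+\theta+he_i},\Pi^i_{z+he_i}\big)\le(1+|h|)\eta+q_i(z)^\alpha\exp\Big\{\frac{\alpha h^2}{2\rho(1-\alpha)}\Big\}.\tag{6}$$

*Step 3: tilting the data.* Write $t=g+h$ with $g=t/(1+\rho)$ and $h=\rho g$. Then $g^2+h^2/\rho=t^2/(1+\rho)$. Take $z=Z+ge_i$ in (6). Its law is the tilt of the law of $Z$ by $gZ_i$, so Lemma B.1 gives
$$\mathbb E\,q_i(Z+ge_i)^\alpha\le(\mathbb E\,q_i(Z))^\alpha\exp\Big\{\frac{\alpha g^2}{2(1-\alpha)}\Big\}.$$
Put $d_i(t)=d(\Pi^i_{Z+\theta+te_i},\Pi^i_{Z+te_i})$. Averaging over $i$, with Jensen's inequality and (5), yields
$$\frac1n\sum_i\mathbb E\,d_i(t)\le(1+|t|)\eta+\Big[\frac1{\rho^2\eta^2}\exp\Big\{-\ell+\frac{t^2}{2(1+\rho)(1-\alpha)}\Big\}\Big]^\alpha.\tag{7}$$

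Let $t_0=\sqrt{2(1+\rho)(1-\epsilon)\ell}$, $\alpha=\epsilon/4$ and $\eta=e^{-\epsilon\ell/16}$. For large $\ell$ and $|t|\le t_0+1$, we have $t^2\le2(1+\rho)(1-\epsilon/2)\ell$. Since $1-\epsilon/2\le(1-\epsilon/4)^2$, the bracket in (7) is at most $\rho^{-2}e^{-\epsilon\ell/8}$. Thus the right side of (7) is at most $e^{-\epsilon^2\ell/40}$ for large $\ell$.

*Step 4: the supremum and the metric.* For 1-Lipschitz $f$, the derivative of $\int f\,d\Pi^i_{x+te_i}$ in $t$ is $\mathrm{Cov}(f(\mu_i),\mu_i)$, which has absolute value at most $1/\rho$. So $d_i$ is $(2/\rho)$-Lipschitz. For $\zeta\in(0,1]$,
$$\sup_{|t|\le t_0}d_i(t)\le\frac\zeta\rho+\frac1\zeta\int_{-t_0}^{t_0+1}d_i(u)\,du.$$
Taking $\zeta=e^{-\epsilon^2\ell/80}$ gives
$$\frac1n\sum_i\mathbb E\sup_{|t|\le t_0}d_i(t)\le(\rho^{-1}+2t_0+1)e^{-\epsilon^2\ell/80}.\tag{8}$$

Finally, take two laws with variances at most $1/\rho$, at distance $d$. Let $Y=U-U'$ under a coupling optimal for $d$. Then $\mathbb P(|Y|>1)\le d$ and $\mathrm{Var}(Y)\le4/\rho$, so
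$$\mathbb E|Y|\le d+d\,|\mathbb EY|+2\sqrt{d/\rho}.$$
Considering $d\le1/2$ and $d>1/2$ separately gives $1\wedge W_1\le(2+4\rho^{-1/2})\sqrt d$. The theorem follows from (8) and Jensen's inequality. ∎

*Remark* B.2. Suppose $Z\sim N(0,\Omega^{-1})$, where $\Omega$ is known, has unit diagonal, and has eigenvalues in $[M^{-1},M]$. Suppose $V(\mu)-\rho\mu^\top\Omega\mu/2$ is convex, where now $e^{-V(\mu)}=\pi(\mu)e^{-\mu^\top\Omega\mu/2}$. This holds with $\rho=1$ for every log-concave prior. Apply (F1) and (F2) to $\Omega^{1/2}\mu$, and enlarge $B_i$ by the event $|(\Omega U-\Omega U')_i|>\eta$. Steps 2 and 3 then tilt by $h(\Omega U)_i$ and $g(\Omega Z)_i$, with the same variance bounds $1/\rho$ and $1$. Only the constants in (5) and Step 4 change. So Theorem 5.1 holds with $\ell_0$ depending also on $M$.

### B.2. Proof of Theorem 5.4(i)

Let $a=(1-\epsilon)b_\rho(s)$, and write $\Psi_i(x)$ for $\Psi_i(x_i,\Pi_x^i)$. Choose a uniformly random set $S'$ of size $s-1$ and a uniformly random $I\notin S'$. The average power over vectors with $s$ entries equal to $a$ and the rest zero is
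$$\mathrm{Pow}=\mathbb E\,\Psi_I(Z+a\mathbf 1_{S'}+ae_I).$$
The supremum of the FNR is at least $1-\mathrm{Pow}$.

Put $\ell=\log(n/s)-\log(2L)\ge\epsilon L/2$. Then $\|a\mathbf 1_{S'}\|^2\le2sL=ne^{-\ell}$ and $a^2\le2(1+\rho)(1-\epsilon)\ell$. Given $S'$, each value of $I$ has probability at most $2/n$. Deleting $a\mathbf 1_{S'}$ leaves the $I$-th observation unchanged. Theorem 5.1 and regularity therefore give
$$\mathrm{Pow}\le\mathbb E\,\Psi_I(Z+ae_I)+2K_ne^{-\epsilon^2\ell/200}\le\mathbb E\max_i\Psi_i(Z+ae_I)+o(1).\tag{9}$$

We now use the classical fact that a single signal below $\sqrt{2L}$ is undetectable (cf. Donoho & Jin, 2004). Since $I$ is marginally uniform, the likelihood ratio of $Z+ae_I$ with respect to $Z$ is $W=n^{-1}\sum_ie^{aZ_i-a^2/2}$. For independent centered variables and $1\le r\le2$, we have $\mathbb E|\sum Y_i|^r\le2\sum\mathbb E|Y_i|^r$ (von Bahr & Esseen, 1965). With $r=1+\epsilon$ and $a^2\le2(1-\epsilon)^2L$,
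$$\mathbb E|W-1|^r\le8n^{-\epsilon}e^{\epsilon(1+\epsilon)a^2/2}\to0.$$
Hence the right side of (9) is $\mathbb E\max_i\Psi_i(Z)+o(1)\le\mathrm{FDR}(0)+o(1)$. ∎

### B.3. Proof of Theorem 5.4(ii)

Let $S$ be the support of $\theta$ and $s=|S|$. We include $s=0$ by setting $\lambda_0=\infty$ and $b_\rho(0)=\sqrt{2L}$. Put $v=2(1+\rho)$, $\eta=L^{-1/4}$ and $b=b_\rho(s)\ge\sqrt{2\epsilon L}$. All bounds below are uniform in $s$ and $\theta$.

Let $r_i$ be the rank of $|\mu_i|$ in decreasing order. The $i$-th partial derivative of the sorted sum in (2) is $\mathrm{sign}(\mu_i)\lambda_{r_i}\in[-1,1]$ almost everywhere. Integration by parts gives
$$X_i-\rho\,\mathbb E(\mu_i\mid X)=\mathbb E[\mathrm{sign}(\mu_i)\lambda_{r_i}\mid X].\tag{10}$$

The marginal posterior density of $\mu_i$ is $\exp\{X_iu-\rho u^2/2\}$ times the exponential of a 1-Lipschitz function. By likelihood ratio ordering, $\rho\mu_i$ lies stochastically between $N(X_i-1,\rho)$ and $N(X_i+1,\rho)$. Thus
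$$\Pi_X(|\rho\mu_i-X_i|>1+y)\le2\bar\Phi(y/\sqrt\rho),\qquad y\ge0.\tag{11}$$

*False discoveries.* Let $N(u)=\#\{j\notin S:|\rho\mu_j|\ge u\}$. By (11), for $u\ge1$ and independent standard normal $\xi,\xi'$,
$$\mathbb E\,\mathbb E(N(u)\mid X)\le n\,\mathbb P(|\xi|+\sqrt\rho\,|\xi'|\ge u-1)\le2ne^{-(u-1)^2/v}.$$
Let $\mathcal E$ be the event that $\mathbb E(N(u)\mid X)\le Lne^{-(u-1)^2/v}$ for all integers $1\le u\le\sqrt{2L}$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le2\sqrt{2L}/L\to0$.

On $\mathcal E$, consider an index with $X_i^2\le2L$ and $T_i>\eta$. Then $X_i^2>vL^{3/4}$, so $u=\lfloor|X_i|-\log L\rfloor\ge1$. By (11) and Markov's inequality, with posterior probability at least $1-2/L$,
$$\mathrm{sign}(X_i)\rho\mu_i\ge u\qquad\text{and}\qquad r_i\le s+N(u)\le s+L^2ne^{-(u-1)^2/v}.$$
Inserting this in (10) gives
$$D_i\ge\min\{\lambda_s,\ X_i^2/(vL)\}-O(L^{-1/2}\log L).$$
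Since $T_i>L^{-1/4}$, we must have $X_i^2/(vL)>\lambda_s$.

So on $\mathcal E$, every rejected index has $|X_i|>b$. The expected number of nulls with $|X_i|>b$ is at most
$$ne^{-b^2/2}/b\le(s\vee1)/b.$$
Thus the number of false discoveries is $o_P(s\vee1)$. In particular, $\mathrm{FDR}(0)\to0$.

*Missed signals.* Let $s\ge1$. The ranks are distinct, so (10) and Jensen's inequality give
$$\sum_{i\in S}(D_i-\lambda_s)_+\le\sum_{k\le s}\frac{\log(s/k)}L\le\frac sL.$$
Hence all but $s/(L\eta)=o(s)$ signals have $D_i\le\lambda_s+\eta$. Each signal also has $|X_i|>(1+\epsilon/2)b$ with probability at least $\Phi(\epsilon b/2)\to1$.

A signal with both properties is rejected. If $b=\sqrt{2L}$, this is immediate. Otherwise $X_i^2/(vL)\ge(1+\epsilon)\lambda_s$, and $\lambda_s\ge\epsilon$ gives $T_i\ge\epsilon^2-\eta\ge2\eta$.

Therefore $\mathrm{FNR}\to0$, and there are at least $s/2$ true discoveries with probability tending to one. Together with the bound on false discoveries, this gives $\mathrm{FDR}\to0$. ∎

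## C. Proofs for ABOS via Relative Belief under Unknown Sparsity

### C.1. Auxiliary Lemmas

Let $c=\sqrt{2\log(1/p)}$, and let $h_1$ be the $N(0,1+\sigma^2)$ density. Under Assumption 2.1, uniformly for $|x|=O(c)$,
$$\frac{p\,h_1(x)}{(1-p)\varphi(x)}=p^{\,1-x^2/c^2+o(1)},\qquad h_1(x)\asymp\frac1c.\tag{12}$$
Let $e(x)$ be the probability, given $(I,X_{-I})$ and $X_I=x$, that a rule disagrees with the Bayes oracle on $H_{0I}$. Since $(\theta_I,X_I)$ is independent of $(I,X_{-I})$,
$$R-R_{Opt}=n\,\mathbb E\int e(x)\,|(1-p)\varphi(x)-p\,h_1(x)|\,dx.\tag{13}$$
For an ABOS rule this is $o(np)$. For a nonrandomized rule, let $A_i$ be the set of values of $X_i$ at which $H_{0i}$ is accepted, with $X_{-i}$ held fixed.

**Lemma C.1.** *Suppose that a rule is ABOS and each $A_i$ is an interval. For each $\epsilon\in(0,1)$, with probability tending to one, $A_I$ contains both points $\pm(1-\epsilon)c$ and neither of the points $\pm(1+\epsilon)c$.*

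*Proof.* Consider the two inner intervals $\pm[(1-\epsilon)c,(1-\epsilon/2)c]$ and the two outer intervals $\pm[(1+\epsilon/2)c,(1+\epsilon)c]$. If the conclusion fails, then $A_I$ misses a whole inner interval or contains a whole outer one. On that interval, (12) gives $e=1$ and $|(1-p)\varphi-ph_1|\ge ph_1/2$. Its $h_1$-mass is bounded below. So (13) is at least a constant times $np$ times the probability of failure. ∎

The next lemma is a version of the threshold criteria of Bogdan et al. (2011) and Liang et al. (2026).

**Lemma C.2.** *Suppose that, outside an event of probability $o(p)$, a test accepts $H_{0i}$ when $X_i^2\le c^2-O(1)$ and rejects it when $X_i^2\ge c^2(1+o(1))$. Then its error probability is at most $p(2\Phi(\sqrt C)-1+o(1))$.*

*Proof.* By Mills' ratio, the null probability of $X_i^2>c^2-O(1)$ is $O(p/c)$. The alternative probability of $X_i^2<c^2(1+o(1))$ tends to $2\Phi(\sqrt C)-1$. ∎

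**Lemma C.3.** *There are universal $w_0,K>0$ with the following property. If $f,\tilde f$ are log-concave densities on $\mathbb R$, $f$ has mean zero and standard deviation $\omega$, and $W_1(f,\tilde f)\le\omega w$ with $0<w\le w_0$, then $|\log\tilde f(0)-\log f(0)|\le Kw^{1/3}$.*

*Proof.* Rescale so that $\omega=1$, and put $h=w^{1/3}$. Take triangular probability densities supported on $(-2h,0)$, $(0,2h)$ and $(4h,6h)$. They are $h^{-2}$-Lipschitz. By (F3), the integral of each against $\tilde f$ is $f(0)(1+O(h))$.

Put $g=\log\tilde f-\log f(0)$. For a universal $K'$, each of the three intervals contains a point with $g\ge-K'h$ and a point with $g\le K'h$. Concavity and the first two intervals give $g(0)\ge-K'h$.

For the upper bound, take $u_1\in(0,2h)$ with $g(u_1)\le K'h$ and $u_2\in(4h,6h)$ with $g(u_2)\ge-K'h$. With $\lambda=u_1/u_2\le1/2$, concavity gives $g(u_1)\ge(1-\lambda)g(0)+\lambda g(u_2)$. So $g(0)\le3K'h$. ∎

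### C.2. Proof of Theorem 6.1

Suppose that the rule adapts. Its average type I error probability along the second sequence is then
$$O(\tilde p)=O(p^{1+\gamma}).\tag{14}$$
Choose $\epsilon\in(0,1/2)$ with $(1+2\epsilon)^2<1+\gamma$ and $(1+3\epsilon)^2\le(1+\rho)(1-\epsilon)^2$. Put $x_1=(1+\epsilon)c$ and $x_2=(1+2\epsilon)c$. Both $\varphi(x_2)$ and $\bar\Phi(x_2)$ equal $p^{(1+2\epsilon)^2+o(1)}$, which is of larger order than (14).

Draw $\theta$ and $\tilde\theta$ independently from the two models, and put $X=\theta+Z$ and $\tilde X=\tilde\theta+Z$. Let $\nu_x$ and $\tilde\nu_x$ be the marginal posteriors of $\mu_I$ when the $I$-th entry of $X$, respectively $\tilde X$, is replaced by $x$.

Let $\ell=(1-\epsilon)\log(1/p)$. Both $\mathbb E\|\theta\|^2$ and $\mathbb E\|\tilde\theta\|^2$ are $O(np\log(1/p))=o(ne^{-\ell})$. So with probability tending to one, both squared norms are at most $ne^{-\ell}$, $\theta_I=\tilde\theta_I=0$, and $|Z_I|\le\epsilon c$. Apply Theorem 5.1 to each of $\theta$ and $\tilde\theta$, with $t=x-Z_I$. The triangle and Markov inequalities show that, with probability tending to one,
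$$\sup_{|x|\le x_2}W_1(\nu_x,\tilde\nu_x)\le p^{8\delta},\qquad\delta=\epsilon^2(1-\epsilon)/3200.\tag{15}$$

*Proof of (i).* By (12) and (13),
$$\mathbb E\int_{x_1}^{x_2}\Psi_I(x,\nu_x)\,dx=\epsilon c\,(1-o(1)).$$
By (15) and regularity, the same holds with $\tilde\nu_x$. The average type I error probability along the second sequence is then at least $\varphi(x_2)\epsilon c/2$, contradicting (14).

*Preparation for (ii) and (iii).* For both rules the sets $A_i$ are intervals. For relative belief this follows from (1). For credible intervals it holds because $\nu_x(0,\infty)$ is nondecreasing in $x$.

Let $\mathcal G$ be the event that (15) holds and that, for the data $X$, the set $A_I$ contains $0$ but neither of $\pm x_1$. By Lemma C.1, $\mathbb P(\mathcal G)\to1$.

Let $\mathcal F$ be the event that, with $\tilde X_{-I}$ held fixed, $H_{0I}$ is rejected at all $x\ge x_2$. The average type I error probability along the second sequence is at least $\mathbb P(\mathcal F)\bar\Phi(x_2)$. So (14) gives $\mathbb P(\mathcal F)\to0$.

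Let $\omega(x)$ be the standard deviation of $\nu_x$. The derivative of $\omega^2$ is the third central moment of $\nu_x$, so (F3) gives
$$|(1/\omega)'|\le K_0.\tag{16}$$
This is the self-concordance of log-Laplace transforms used by Bubeck & Eldan (2015).

*Proof of (ii).* Put $P(x)=\nu_x(0,\infty)$ and $\tilde P(x)=\tilde\nu_x(0,\infty)$. The rule accepts when $P\in[\alpha/2,1-\alpha/2]$. On $\mathcal G$, we have $P(-x_1)<\alpha/2$ and $P(x_1)>1-\alpha/2$.

Since $P'\le\omega$, some point of $[-x_1,x_1]$ has $\omega\ge(1-\alpha)/(2x_1)$. By (16), $1/\omega\le K_1c$ on $[-x_2,x_2]$, where $K_1$ depends only on $\alpha$. By (F3), $\nu_x$ has density at most $K_1c$ for $x$ in this range. For $U\sim\nu_x$,
$$(\mathrm{logit}\,P)'(x)=\mathbb E(U\mid U>0)-\mathbb E(U\mid U<0)\ge\mathbb E|U|\ge\frac1{4K_1c}.$$
Integrating over $[x_1,x_2]$ shows that $P(x_2)$ exceeds $1-\alpha/2$ by a fixed positive constant.

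By (15), for every $h>0$,
$$P(x_2)-\tilde P(x_2)\le K_1ch+p^{8\delta}/h.$$
This tends to zero for $h=p^{4\delta}$. Hence $\tilde P(x_2)>1-\alpha/2$, and $\mathcal G\subset\mathcal F$. This is a contradiction.

*Proof of (iii).* Let $G(x)$ and $\tilde G(x)$ be $-\log\mathrm{RB}_I$ computed from $\nu_x$ and $\tilde\nu_x$. On $\mathcal G$, we have $G(0)\le0<G(\pm x_1)$. So $G$ has a zero in $[0,x_1)$ and a minimizer $x_*\in(-x_1,x_1)$. The measure $\nu_{x_*}$ has mean zero.

Suppose that $\omega(x_*)>p^\delta$. By (16), $G''=\omega^2\ge p^{2\delta}/4$ on $[-x_2,x_2]$. Both $G(x_1)$ and $G'(x_1)$ are positive, and $x_2-x_1\to\infty$. Therefore
$$G(x_2)\ge p^{2\delta},\qquad G'(x_2)\ge p^{2\delta}.$$
Lemma C.3 and (15) give
$$|G(x_*)-\tilde G(x_*)|\le Kp^{7\delta/3},\qquad\sup_{|x|\le x_2}|G'(x)-\tilde G'(x)|\le p^{8\delta}.$$
It follows that $\tilde G(x_2)>0$ and $\tilde G'(x_2)>0$. By convexity, $\mathcal F$ occurs.

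Thus, with probability tending to one, $G$ has a zero and a minimizer $x_*$ in $(-x_1,x_1)$, and $\omega(x_*)\le p^\delta$. This event depends only on $(I,X_{-I})$. On it, (16) gives, for $|x|\le c^2$,
$$\omega(x)\le2p^\delta,\qquad|G'(x)|\le8p^{2\delta}c^2,\qquad|G(x)|\le16p^{2\delta}c^4.$$
So $|G|$ and the posterior second moment $\omega^2+(G')^2$ are at most $p^\delta$ on this range.

Finally, $(\theta_I,X_I)$ is independent of $(I,X_{-I})$, and $|X_I|\le c^2$ with probability tending to one under either hypothesis. ∎

### C.3. Proof of Theorem 6.2

A small set of pilot coordinates measures the sparsity. A very small perturbation of a normal prior passes the result to the other coordinates.

*The prior.* Let $k=\lceil n/L\rceil$, and let $\mu_1,\dots,\mu_k$ be i.i.d. $N(0,n^4)$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ for $|u|\le4\sqrt L$ and to $1$ for $|u|\ge4\sqrt L+1$. Define
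$$N=\sum_{j\le k}\chi(\mu_j),\qquad F=2\log\frac{k+1}{N+1},\qquad g(w)=\frac{\cos w-e^{-1/2}}{1-e^{-1/2}}.$$
Then $g(0)=1$ and $\int g\varphi=0$. Given the pilots, let $\mu_i=\zeta w_i$ for $i>k$, where the $w_i$ are i.i.d. with density
$$\varphi(w)\{1+\zeta^2Fg(w)/2\}.$$

Fix $n$. The functions $F$ and $g$ are bounded, as are their first two derivatives. In the coordinates $(\mu_j/n^2,w_i)$, the Hessian of the log density is therefore $-I_n+O(\zeta^2)$, uniformly on $\mathbb R^n$. So the prior is proper and log-concave for all small $\zeta>0$.

*The limiting rule.* Fix $n$ and the data $x$, and let $\zeta\to0$. For $i>k$, uniformly in the pilots,
$$M_i:=\int e^{\zeta x_iw-\zeta^2w^2/2}\varphi(w)\{1+\zeta^2Fg(w)/2\}\,dw=1+\frac{\zeta^2}2(x_i^2-1)+O(\zeta^3).$$
The posterior of the pilots is their conjugate normal posterior reweighted by $\prod_{i>k}M_i=1+O(\zeta^2)$. Let $\hat F(x)$ be the mean of $F$ under the conjugate posterior, and let $\bar F$ be its prior mean. For $i>k$,
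$$\mathrm{RB}_i=\frac{\mathbb E[(1+\zeta^2F/2)/M_i\mid x]}{1+\zeta^2\bar F/2}=1+\frac{\zeta^2}2\{\hat F(x)-\bar F+1-x_i^2\}+O(\zeta^3).$$
For $i\le k$, $\mathrm{RB}_i$ tends to its value under the $N(0,n^4)$ prior.

Thus, for almost every $x$, the relative belief rule eventually agrees with the rule that rejects when
$$x_i^2>\hat F(x)-\bar F+1\quad(i>k),\qquad x_i^2>(1+n^{-4})\log(1+n^4)\quad(i\le k).\tag{17}$$
All two-groups densities with $\sigma^2\le n$ are dominated by $\exp\{-\|x\|^2/(2+2n)\}$. By dominated convergence, we can choose $\zeta=\zeta_n$ so that the prior is log-concave and the two rules differ with probability at most $n^{-2}$ under all these densities. It remains to show that (17) is ABOS.

*The risk.* Under the prior, $\mathbb P(N<k)=O(k\sqrt L/n^2)$. Since $0\le F\le2\log(n+1)$, we get $\bar F=o(1)$.

Now draw $X$ from a model with exponent $\beta$, and then draw the pilots from their conjugate posterior. Unconditionally, these draws are i.i.d. A null draw is centered normal with variance at most $2$. A signal draw is centered normal with variance $(2\beta L/C)(1+o(1))$. Hence
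$$\mathbb E\chi(\mu_j)=O(n^{-4})+p(q+o(1)),\qquad q=2\bar\Phi\big(4\sqrt{C/(2\beta)}\big)>0.$$
As $kp$ grows polynomially, Chernoff's bound gives $N\in[kpq/2,2kpq]$ outside an event of probability $n^{-4}$. By Markov's inequality, the conditional probability of that event given $X$ is at most $n^{-2}$, with probability at least $1-n^{-2}$. In that case $\hat F(X)=c^2+O(1)$.

Lemma C.2 now applies uniformly to all $i>k$. The pilots contribute at most $k(p+n^{-2})=o(np)$ to the risk. ∎

### C.4. Proof of Theorem 6.4

Put $w=\tau^2/(1+\tau^2)$. The likelihood of $\tau$ is proportional to $(1-w)^{n/2}e^{w\|X\|^2/2}$, and
$$\mathrm{RB}_i=\frac{\mathbb E[w^{-1/2}e^{-wX_i^2/2}\mid X]}{\int\tau^{-1}d\Xi_n}.\tag{18}$$

*Necessity.* By (1) and (18), $A_i$ is an interval determined by $\|X_{-i}\|^2$. Given $\theta$, this statistic is noncentral chi-squared with $m=n-1$ degrees of freedom and noncentrality $\lambda=\|\theta_{-i}\|^2$. For $\beta>1/2$, we have $\lambda=o_P(\sqrt n)$.

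Realize this law as the squared norm of a standard normal vector plus a vector of independent random signs times $\sqrt{\lambda/m}$. Its chi-squared divergence from the central law is then at most
$$\cosh(\lambda/m)^m-1\le e^{\lambda^2/(2m)}-1.$$
So for $1/2<\beta_1<\beta_2$, the two laws of $\|X_{-I}\|^2$ merge in total variation.

If the rule were ABOS at both exponents, Lemma C.1 would make the probability of $\sqrt{(\beta_1+\beta_2)L}\in A_I$ tend to zero under $\beta_1$ and to one under $\beta_2$. This is impossible.

*Sufficiency.* Fix $\beta_*\in(1/2,1)$. We construct $\Xi_n$ for $B=(0,1/2]\cup\{\beta_*\}$. Let $d_k=2^{k-1}\sqrt nL^{3/4}$ for $1\le k\le m$, where now $m$ is the largest index with $d_m\le n$. Define target squared thresholds
$$y_0=2\beta_*L+L^{3/4},\qquad y_k=2\log(n/d_k)+L^{3/4}\quad(k\ge1).$$
They lie in $[L^{3/4},3L]$ and decrease by at least $1$ at each step. Let $w_k$ solve
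$$w_ky_k+\log w_k=2\sqrt L.\tag{19}$$
Then $\tfrac12L^{-1/2}\le w_k\le3L^{-1/4}$. Along (19), $dw/dy=-w/(y+1/w)$, so $w_k-w_{k-1}\ge L^{-2}$.

Let $\Xi^0$ have atoms at the scales corresponding to $w_0,\dots,w_m$. Choose its weights recursively so that the posterior probabilities $q_k$ satisfy
$$q_k/q_{k-1}=\exp\{(w_k-w_{k-1})(\Delta-d_k)/2\},\qquad\Delta=\|X\|^2-n.\tag{20}$$

Since $\int\tau^{-1}d\Xi^0\ge1$, we can mix $\Xi^0$ with an atom at any $\tau_\infty>e^{\sqrt L}$ to obtain $\Xi_n$ with $\int\tau^{-1}d\Xi_n=e^{-\sqrt L}$. As $\tau_\infty\to\infty$ with $n$ fixed, the weight of $\Xi^0$ has a positive limit, while the likelihood of $\tau_\infty$ tends to zero uniformly on $\{\Delta\le n\}$. Choose $\tau_\infty$ so that its posterior probability is at most $e^{-n}$ on this set. There, (18) and (19) give
$$\mathrm{RB}_i=\sum_{k=0}^mq_k\,e^{w_k(y_k-X_i^2)/2}+O(e^{\sqrt L-n}).\tag{21}$$

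Each exponential in the sum is at most $e^{2\sqrt L}$. By (20), $q_k\le e^{-n^{1/3}}$ if $k\ge1$ and $d_k\ge2\Delta$, or if $k<m$ and $d_{k+1}\le\Delta/2$. These indices contribute $o(1)$ to (21) and have total posterior probability $o(1)$.

Binomial and chi-squared tail bounds show that, with probability $1-O(n^{-2})$,
$$\Delta=np\sigma^2(1+o(1))+O(\sqrt{nL}).$$
If $\beta\le1/2$, then $d_1\ll\Delta\ll n$, and the remaining indices have $k\ge1$ and $d_k\asymp np\sigma^2$. If $\beta=\beta_*$, then $\Delta\le d_1/2$, and only $k=0$ remains. In both cases, every remaining index satisfies
$$y_k=c^2+L^{3/4}+O(\log L).$$

Since $w_kL^{3/4}\ge L^{1/4}/2$, equation (21) shows that $\mathrm{RB}_i\to\infty$ uniformly when $X_i^2\le c^2$, and $\mathrm{RB}_i\to0$ uniformly when $X_i^2\ge c^2+2L^{3/4}$. Lemma C.2 gives ABOS for every fixed cutoff $\kappa$. ∎
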